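\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[A short proof of convergence of an actor-critic gradient flow]{A short proof of the convergence of an actor-critic gradient flow for entropy regularised MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Zorba, \v{S}i\v{s}ka and Szpruch that the actor-critic gradient flow for entropy regularised Markov decision processes (MDPs) in Polish spaces is stable and converges exponentially under Q-function realisability.
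The policy is the Gibbs policy of a running average of the critic.
Up to the critic error, this average follows Newton's flow for the soft Bellman equation.
The size of its Bellman residual plus a multiple of the critic error is therefore a Lyapunov function.
Neither the performance difference lemma nor calculus on spaces of measures is needed.
The argument also shows that the flow is well posed, applies to the current policy rather than the best past one, and improves the rate from $e^{-\tau t/2}$ to $e^{-\tau t}$.
\end{abstract}

\maketitle

\section{Introduction}

An actor-critic method in reinforcement learning maintains two objects.
The critic estimates the state-action value function of the current policy, and the actor uses this estimate to improve the policy.
Each chases a target that the other moves.
With entropy regularisation on a general action space the entropic cost is unbounded, so one must also rule out that the two drive each other to infinity in finite time.

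Zorba, \v{S}i\v{s}ka and Szpruch~\cite{ZSS} studied the continuous-time system in which a linear critic is trained by temporal difference (TD) learning and the actor by mirror descent.
Their main result, \cite[Theorem 6.3]{ZSS}, gives exponential convergence to the optimal value when the relative speed of the critic grows exponentially.
This paper proves that result by an elementary argument in the supremum norm.

\subsection{Related works}

The proof in~\cite{ZSS} is the only one we know.
It obtains stability from an integral inequality for the relative entropy, derived by adding the forward and reverse divergences.
It then combines the performance difference lemma with Pinsker's inequality to reduce convergence to a weighted integral of the critic error.
That integral is estimated by integration by parts and a formula from~\cite{KLSSZ} for the derivative of the value function.

Later work concerns discrete time.
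The sequel~\cite{ZSS2} treats Polish spaces, with linear convergence under a concentrability assumption.
Our stability estimate is close to its supremum-norm recursions \cite[Lemmas 3.1 and 3.3]{ZSS2}.
For finite MDPs and a tabular critic with fixed update weights, \cite{CLSW} obtains linear convergence with one TD step per policy update.
Neither paper covers the flow considered here.

Our ingredients have known origins.
Mirror descent policies are written in terms of averaged Q-functions in~\cite{Vieillard,Cen,NC}.
Policy iteration is identified with Newton's method in~\cite{PB}, and regularised policy iteration on finite spaces in~\cite{Li}.
Other Newton interpretations of natural policy gradient appear in~\cite{LGYYD,MM}.
The exponential decay of the residual along Newton's flow is classical and underlies Zap Q-learning~\cite{DM}.
Adding Lyapunov functions for a slow and a fast variable is standard in singular perturbation theory~\cite{SK}.

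\subsection{Our Contribution}

The question behind this paper is the following:

\textit{Is there one quantity whose decay along the coupled flow can be read off from the equations?}

We find that the Bellman residual of the averaged critic, corrected by the critic error, is such a quantity.
\begin{itemize}
\item Averaging makes the actor equation linear. Stability then follows from one application of Gr\"onwall's inequality, with no condition on the size of the timescale separation (Theorem~\ref{thm:stability}).
\item The two identities~\eqref{eq:newton} give both the decay of the residual and the speed of the critic's target. Convergence then follows from one scalar differential inequality (Theorem~\ref{thm:convergence}). The main theorem of~\cite{ZSS} is contained in Corollary~\ref{cor:main}.
\end{itemize}
Beyond elementary calculus, the proofs rely only on the Picard--Lindel\"of theorem, Gr\"onwall's inequality and the non-negativity of relative entropy.

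\subsection{Notation}

For a Polish space $E$, let $\mathcal P(E)$ be its Borel probability measures and $B_b(E)$ its bounded Borel functions.
We write $\|\cdot\|$ for the supremum norm and the associated operator norm, and $|\cdot|$ for the Euclidean norm.
Probability kernels $P\in\mathcal P(S|S\times A)$ and $\pi\in\mathcal P(A|S)$ act as operators of norm one,
\[
(Pv)(s,a)=\int_S v(s')P(ds'|s,a),\qquad (\pi f)(s)=\int_A f(s,a)\pi(da|s).
\]
Functions of $s$ are also regarded as functions of $(s,a)$.
We set $\Cov_\pi(f,h)=\pi(fh)-(\pi f)(\pi h)$, so that $\|\Cov_\pi(f,h)\|\le\|f\|\|h\|$ by the Cauchy--Schwarz inequality.
A dot is a time derivative and $D$ is a Fr\'echet derivative.

\subsection{Entropy regularised Markov Decision Processes}

Fix Polish spaces $S$ and $A$, a transition kernel $P$, a cost $c\in B_b(S\times A)$, a discount factor $\gamma\in(0,1)$, a reference measure $\mu\in\mathcal P(A)$ and $\tau>0$.
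For a policy $\pi\in\mathcal P(A|S)$ let $\mathrm K^\pi(s)=\KL(\pi(\cdot|s)|\mu)\in[0,\infty]$ be its relative entropy.
For $\rho\in\mathcal P(S)$ put
\begin{equation}\label{eq:value}
V^\pi_\tau=\sum_{n=0}^\infty(\gamma\pi P)^n(\pi c+\tau \mathrm K^\pi),\qquad
V^\pi_\tau(\rho)=\int_S V^\pi_\tau\,d\rho,\qquad
V^*_\tau(\rho)=\inf_{\pi\in\mathcal P(A|S)}V^\pi_\tau(\rho).
\end{equation}

\begin{definition}[Admissible Policies]
The admissible class is $\Pi_\mu=\{\pi_u:u\in B_b(S\times A)\}$, where
\[
v_u(s)=-\tau\ln\int_A e^{-u(s,a)/\tau}\mu(da),\qquad
\pi_u(da|s)=e^{(v_u(s)-u(s,a))/\tau}\mu(da).
\]
\end{definition}

Since $\tau\ln\frac{d\pi_u}{d\mu}=v_u-u$, every policy $\pi$ satisfies, state by state,
\begin{equation}\label{eq:gibbs}
\pi u+\tau \mathrm K^\pi=v_u+\tau\KL(\pi|\pi_u)\ge v_u,\qquad\text{with equality for }\pi=\pi_u.
\end{equation}
As $\|v_u\|\le\|u\|$, the equality case gives
\begin{equation}\label{eq:KLbound}
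\tau\|\mathrm K^{\pi_u}\|\le 2\|u\|.
\end{equation}
For $\pi\in\Pi_\mu$ the state-action value function is $Q^\pi_\tau=c+\gamma PV^\pi_\tau$.
From~\eqref{eq:value} we have $V^\pi_\tau=\pi Q^\pi_\tau+\tau\mathrm K^\pi$, and hence the Bellman equation
\begin{equation}\label{eq:bellman}
H_\pi Q^\pi_\tau=c^\pi,\qquad\text{where}\quad H_\pi=I-\gamma P\pi,\quad c^\pi=c+\gamma\tau P\mathrm K^\pi.
\end{equation}
Note that $\|H_\pi\|\le2$ and, by the Neumann series, $\|H_\pi^{-1}\|\le(1-\gamma)^{-1}$.

\section{Mirror-Descent and Newton's flow}

The soft Bellman residual of $u\in B_b(S\times A)$ is
\[
R(u)=u-c-\gamma Pv_u.
\]
The identities in the next lemma say that regularised policy iteration is Newton's method for $R$, as in~\cite{Li}.
The inequality is the regularised form of the residual bound of~\cite{WB}.

\begin{lemma}\label{lem:newton}
The maps $u\mapsto v_u$ and $u\mapsto\pi_u$ are smooth, the latter in operator norm, with
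\begin{equation}\label{eq:derivatives}
Dv_u[h]=\pi_uh,\qquad \|D\pi_u[h]\|\le\|h\|/\tau.
\end{equation}
Moreover, for all $u\in B_b(S\times A)$ and $\rho\in\mathcal P(S)$,
\begin{gather}
R(u)=H_{\pi_u}(u-Q^{\pi_u}_\tau),\qquad DR(u)=H_{\pi_u},\label{eq:newton}\\
V^{\pi_u}_\tau(\rho)-V^*_\tau(\rho)\le\frac{2\|R(u)\|}{1-\gamma}.\label{eq:gap}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:newton}.
To see why the lemma helps, suppose for a moment that the critic is exact.
Continuous-time mirror descent then reads $\dot u_t=\tau(Q^{\pi_{u_t}}_\tau-u_t)$; compare Lemma~\ref{lem:average} below.
By~\eqref{eq:newton} this is Newton's flow $\dot u_t=-\tau DR(u_t)^{-1}R(u_t)$, along which $R(u_t)=e^{-\tau t}R(u_0)$.
We will carry the critic error through this computation.

\section{Actor Critic Methods}

The critic is $Q_\theta=\inner{\theta}{\phi}$, where $\theta\in\mathbb R^N$ and $\phi:S\times A\to\mathbb R^N$ is a measurable feature map.
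Fix $\beta\in\mathcal P(S\times A)$ and let $d^\pi_\beta=(1-\gamma)\sum_{n\ge0}\beta(\gamma P\pi)^n$ be the occupancy measure of $\pi$.
It is a probability measure with
\begin{equation}\label{eq:occupancy}
d^\pi_\beta\ge(1-\gamma)\beta,\qquad \int f\,d^\pi_\beta(ds,da)=(1-\gamma)\int H_\pi^{-1}f\,d\beta\quad\text{for }f\in B_b(S\times A).
\end{equation}
For $\pi\in\Pi_\mu$ the Bellman operator is $\mathrm T^\pi f=c^\pi+\gamma P\pi f$.
TD learning uses the semi-gradient
\begin{equation}\label{eq:semigradient}
g(\theta,\pi)=\int(Q_\theta-\mathrm T^\pi Q_\theta)\,\phi\,d^\pi_\beta(ds,da)=M_\pi\theta-b_\pi,
\end{equation}
where $M_\pi\theta=\int(H_\pi Q_\theta)\,\phi\,d^\pi_\beta(ds,da)$ and $b_\pi=\int c^\pi\phi\,d^\pi_\beta(ds,da)$.

\section{Dynamics}

Let the timescale separation $\eta:[0,\infty)\to(0,\infty)$ be non-decreasing and $C^1$.
Write $\ell_t=\ln\frac{d\pi_t}{d\mu}$.
Starting from $\theta_0\in\mathbb R^N$ and $\pi_0\in\Pi_\mu$, the actor-critic flow of~\cite{ZSS} is
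\begin{equation}\label{eq:flow}
\dot\theta_t=-\eta_t\,g(\theta_t,\pi_t),\qquad
\partial_t\ell_t=-A_t,\qquad A_t=(I-\pi_t)(Q_{\theta_t}+\tau\ell_t).
\end{equation}
The second equation is the approximate Fisher--Rao flow $\partial_t\pi_t=-A_t\pi_t$, written for the log-density as in the proofs of~\cite{ZSS}.
A solution is a curve in $\mathbb R^N\times\Pi_\mu$ satisfying~\eqref{eq:flow} at every $(t,s,a)$.

The following are Assumptions 4.1--4.3 of~\cite{ZSS}.

\begin{assumption}[$Q^\pi_\tau$-realisability]\label{as:real}
Each $\pi\in\Pi_\mu$ has a parameter $\theta_\pi\in\mathbb R^N$ with $Q^\pi_\tau=Q_{\theta_\pi}$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The features satisfy $|\phi|\le1$ on $S\times A$.
\end{assumption}

\begin{assumption}\label{as:eigen}
The smallest eigenvalue $\lambda_\beta$ of $\int\phi\phi^\top d\beta$ is positive.
\end{assumption}

The last two assumptions give
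\begin{equation}\label{eq:norms}
\lambda_\beta|\theta|^2\le\int Q_\theta^2\,d\beta\le\|Q_\theta\|^2\le|\theta|^2.
\end{equation}
Set $\Gamma=\lambda_\beta(1-\gamma)(1-\sqrt\gamma)$.
We need the usual coercivity of TD learning, which goes back to~\cite{TVR}; compare \cite[Lemma 4.1]{ZSS}.

\begin{lemma}\label{lem:coercive}
Let Assumptions~\ref{as:bounded} and~\ref{as:eigen} hold. Then $\inner{M_\pi\theta}{\theta}\ge\Gamma|\theta|^2$ for all $\theta\in\mathbb R^N$ and $\pi\in\Pi_\mu$.
\end{lemma}

The proof is in Appendix~\ref{app:coercive}.
Next we drop the normalisation of the policy, which makes the actor equation linear.

\begin{lemma}\label{lem:average}
Let Assumption~\ref{as:bounded} hold. The solutions of~\eqref{eq:flow} are exactly the curves $(\theta_t,\pi_{u_t})$, where $(\theta_t,u_t)$ solves the following equation in $\mathbb R^N\times B_b(S\times A)$:
\begin{equation}\label{eq:ode}
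\dot\theta_t=-\eta_t\,g(\theta_t,\pi_{u_t}),\qquad \dot u_t=\tau(Q_{\theta_t}-u_t),\qquad u_0=-\tau\ell_0.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:average}.

\section{Stability}

By~\eqref{eq:KLbound} the forcing of the critic is at most linear in $u_t$, and $u_t$ is an average of $u_0$ and past critics.
This limits the growth of the flow to an exponential rate that does not depend on $\eta$.
Put
\[
L=\frac{2\gamma\tau}{\Gamma},\qquad m_0=|\theta_0|+\|u_0\|+\frac{\|c\|+2\gamma\|u_0\|}{\Gamma}.
\]

\begin{theorem}\label{thm:stability}
Let Assumptions~\ref{as:bounded} and~\ref{as:eigen} hold. Then~\eqref{eq:flow} has a unique solution on $[0,\infty)$, and for all $t\ge0$
\[
\max\Big\{|\theta_t|,\ \|u_t\|,\ \frac\tau2\|\mathrm K^{\pi_t}\|\Big\}\le m_0e^{Lt}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stability}.

\section{Convergence}

For $\eta_0>\tau/\Gamma$ define
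\[
\kappa=\frac{2\tau}{\Gamma-\tau/\eta_0},\qquad
C=\frac{2\gamma m_0}{(1-\gamma)^2\sqrt{\lambda_\beta}},\qquad
W_t=\|R(u_t)\|+\frac{\kappa}{\eta_t}|\theta_t-\theta_{\pi_t}|.
\]

\begin{theorem}\label{thm:convergence}
Let Assumptions~\ref{as:real}, \ref{as:bounded} and~\ref{as:eigen} hold and let $\eta_0>\tau/\Gamma$. Then for all $\rho\in\mathcal P(S)$ and $t\ge0$
\[
\frac{1-\gamma}{2}\big(V^{\pi_t}_\tau(\rho)-V^*_\tau(\rho)\big)\le W_t\le W_0\exp\Big(-\tau t+\kappa C\int_0^t\frac{e^{Lr}}{\eta_r}\,dr\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:convergence}.
We now specialise to exponential timescale separation.
As in~\cite{ZSS}, $\pi^*$ denotes the optimal policy and $d^{\pi^*}_\rho=(1-\gamma)\sum_{n\ge0}\rho(\gamma\pi^*P)^n$ its state occupancy measure.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:convergence}, let $\eta_t=\eta_0e^{k_1t}$ with any $k_1>2\gamma\tau/\Gamma$. Then there is $k_2>0$ such that for all $\rho\in\mathcal P(S)$ and $t>0$
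\begin{equation}\label{eq:last}
V^{\pi_t}_\tau(\rho)-V^*_\tau(\rho)\le\frac{k_2}{4(1-\gamma)}\,e^{-\tau t},
\end{equation}
and in particular
\begin{equation}\label{eq:original}
\min_{r\in[0,t]}V^{\pi_r}_\tau(\rho)-V^{\pi^*}_\tau(\rho)\le
\frac{\tau e^{-\frac\tau2t}}{2(1-\gamma)(1-e^{-\frac\tau2t})}
\left(\int_S\KL(\pi^*(\cdot|s)|\pi_0(\cdot|s))\,d^{\pi^*}_\rho(ds)+\frac{k_2}{2\tau}\right).
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:main}.
Theorem 6.3 of~\cite{ZSS} asserts~\eqref{eq:original} for some $k_1,k_2>0$ when $0<\tau<1$ and $\eta_0>1/\Gamma$.
These conditions imply $\eta_0>\tau/\Gamma$, so that theorem follows.

\section{Limitations}

We keep the setting of~\cite{ZSS}: time is continuous, integrals are exact, and the critic is linear and realises every $Q^\pi_\tau$.
The timescale separation in Corollary~\ref{cor:main} still grows exponentially.
We do not claim that this growth is necessary, or that the rate and constants are sharp.

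\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{lem:newton}}\label{app:newton}
\begin{proof}
Both maps are built from integration against $\mu$, products, the exponential, and the logarithm of positive functions bounded away from zero.
These operations are smooth in the supremum norm.
The chain rule gives $Dv_u[h]=\pi_uh$ and $(D\pi_u[h])f=-\Cov_{\pi_u}(f,h)/\tau$.
This proves~\eqref{eq:derivatives} and $DR(u)=H_{\pi_u}$.
For $\pi=\pi_u$, equations~\eqref{eq:bellman} and~\eqref{eq:gibbs} give
\[
H_\pi(u-Q^\pi_\tau)=u-c-\gamma P(\pi u+\tau\mathrm K^\pi)=R(u).
\]

Now let $\pi$ be any policy.
Substituting $c=u-\gamma Pv_u-R(u)$ and using~\eqref{eq:gibbs}, we get
\[
\pi c+\tau\mathrm K^\pi\ge(I-\gamma\pi P)v_u-\pi R(u),\qquad\text{with equality for }\pi=\pi_u.
\]
When this is inserted in~\eqref{eq:value}, the terms in $v_u$ telescope.
Hence $V^\pi_\tau\ge v_u-\frac{\|R(u)\|}{1-\gamma}$ and $V^{\pi_u}_\tau\le v_u+\frac{\|R(u)\|}{1-\gamma}$, which gives~\eqref{eq:gap}.
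\end{proof}

\subsection{Proof of Lemma~\ref{lem:coercive}}\label{app:coercive}
\begin{proof}
Let $f=Q_\theta$.
From $2xy\le x^2+y^2$ we have $2f\,P\pi f\le f^2+P\pi(f^2)$, that is, $2fH_\pi f\ge(1-\gamma)f^2+H_\pi(f^2)$.
Integrate against $d^\pi_\beta$ and use~\eqref{eq:occupancy}, \eqref{eq:norms} and $2-\gamma\ge2(1-\sqrt\gamma)$ to obtain
\[
2\inner{M_\pi\theta}{\theta}\ge(1-\gamma)(2-\gamma)\int f^2\,d\beta\ge2\Gamma|\theta|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}
\begin{proof}
Given a solution of~\eqref{eq:flow}, solve the linear equation for $u_t$ in~\eqref{eq:ode}:
\begin{equation}\label{eq:average}
u_t=e^{-\tau t}u_0+\tau\int_0^te^{-\tau(t-r)}Q_{\theta_r}\,dr.
\end{equation}
Then $z_t=u_t+\tau\ell_t$ satisfies $z_0=0$ and $\partial_tz_t=-\tau z_t+\tau\pi_t(Q_{\theta_t}+\tau\ell_t)$.
The last term does not depend on $a$, so neither does $z_t$.
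Therefore $\pi_t=\pi_{u_t}$.

Conversely, given a solution of~\eqref{eq:ode}, put $\pi_t=\pi_{u_t}$, so that $\tau\ell_t=v_{u_t}-u_t$.
By~\eqref{eq:derivatives} we have $\partial_t\ell_t=-(I-\pi_t)(Q_{\theta_t}-u_t)$.
This equals $-A_t$ because $(I-\pi_t)v_{u_t}=0$.
\end{proof}

\section{Proof of Stability Results}\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By~\eqref{eq:derivatives}, $v_u$ and $\pi_u$ are Lipschitz in $u$, and hence so is $H_{\pi_u}^{-1}$.
Also $\tau\mathrm K^{\pi_u}=v_u-\pi_uu$.
So by~\eqref{eq:occupancy} and~\eqref{eq:semigradient}, $g(\theta,\pi_u)$ is Lipschitz on bounded sets of $(\theta,u)$.
The Picard--Lindel\"of theorem gives a unique maximal $C^1$ solution of~\eqref{eq:ode}, which is global unless it becomes unbounded in finite time.
On its interval of existence define the continuous non-decreasing function
\[
m_t=|\theta_0|+\|u_0\|+\frac1\Gamma\Big(\|c\|+2\gamma\max_{r\le t}\|u_r\|\Big).
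\]
For $r\le t$ we have $|b_{\pi_r}|\le\|c^{\pi_r}\|\le\Gamma m_t$ by~\eqref{eq:KLbound}.
Lemma~\ref{lem:coercive} then gives
\[
\frac12\frac{d}{dr}|\theta_r|^2\le-\eta_r\Gamma|\theta_r|\big(|\theta_r|-m_t\big).
\]
Thus $|\theta_r|$ decreases whenever it exceeds $m_t$.
Since $|\theta_0|\le m_t$, it follows that $|\theta_t|\le m_t$.
Using this in~\eqref{eq:average}, we find
\[
\|u_t\|\le m_t\qquad\text{and}\qquad\max_{r\le t}\|u_r\|\le\|u_0\|+\tau\int_0^tm_r\,dr.
\]
The second bound gives $m_t\le m_0+L\int_0^tm_r\,dr$, so $m_t\le m_0e^{Lt}$ by Gr\"onwall's inequality.
The solution is therefore global, and~\eqref{eq:KLbound} bounds $\mathrm K^{\pi_t}$.
Lemma~\ref{lem:average} transfers these conclusions to~\eqref{eq:flow}.
\end{proof}

\section{Proof of Convergence Results}

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}
\begin{proof}
The first inequality follows from~\eqref{eq:gap}.
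For the second, write $R_t=R(u_t)$, $H_t=H_{\pi_t}$ and $\varepsilon_t=\theta_t-\theta_{\pi_t}$.
By~\eqref{eq:newton},
\begin{equation}\label{eq:two}
Q^{\pi_t}_\tau=u_t-H_t^{-1}R_t,\qquad\dot R_t=H_t\dot u_t.
\end{equation}
In particular $Q^{\pi_t}_\tau$ is $C^1$ in $t$.
So is $\theta_{\pi_t}$, because by~\eqref{eq:norms} the map $\theta\mapsto Q_\theta$ is a linear isomorphism onto a closed subspace.
Hence $\|R_t\|$ and $|\varepsilon_t|$ are locally Lipschitz, and inequalities for their derivatives are meant for almost every $t$.

For the actor, \eqref{eq:ode} and~\eqref{eq:two} give
\[
\dot R_t=\tau H_t(Q_{\theta_t}-u_t)=-\tau R_t+\tau H_tQ_{\varepsilon_t}.
\]
The derivative of $e^{\tau t}R_t$ thus has norm at most $2\tau e^{\tau t}|\varepsilon_t|$, so
\begin{equation}\label{eq:actor}
\frac{d}{dt}\|R_t\|\le-\tau\|R_t\|+2\tau|\varepsilon_t|.
\end{equation}

For the critic, differentiate the first identity in~\eqref{eq:two}.
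By the second, $\dot u_t$ cancels against $H_t^{-1}\dot R_t$, leaving
\[
\frac{d}{dt}Q^{\pi_t}_\tau=H_t^{-1}\dot H_tH_t^{-1}R_t.
\]
Here $\|\dot H_t\|\le\gamma\|\dot u_t\|/\tau\le2\gamma m_0e^{Lt}$ by~\eqref{eq:derivatives} and Theorem~\ref{thm:stability}.
So~\eqref{eq:norms} yields $|\frac{d}{dt}\theta_{\pi_t}|\le Ce^{Lt}\|R_t\|$.
By~\eqref{eq:bellman} we have $g(\theta_\pi,\pi)=0$, and therefore $\dot\varepsilon_t=-\eta_tM_{\pi_t}\varepsilon_t-\frac{d}{dt}\theta_{\pi_t}$.
Lemma~\ref{lem:coercive} now gives
\begin{equation}\label{eq:critic}
\frac{d}{dt}|\varepsilon_t|\le-\eta_t\Gamma|\varepsilon_t|+Ce^{Lt}\|R_t\|.
\end{equation}
(Where $\varepsilon_t=0$, the left side is zero if it exists.)

Add $\kappa/\eta_t$ times~\eqref{eq:critic} to~\eqref{eq:actor}.
Since $1/\eta_t$ is non-increasing and $\kappa\Gamma-2\tau=\tau\kappa/\eta_0\ge\tau\kappa/\eta_t$, we obtain
\begin{equation}\label{eq:lyapunov}
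\dot W_t\le-\tau W_t+\frac{\kappa Ce^{Lt}}{\eta_t}\|R_t\|\le\Big(-\tau+\frac{\kappa Ce^{Lt}}{\eta_t}\Big)W_t.
\end{equation}
Gr\"onwall's inequality finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:main}
\begin{proof}
The integral in Theorem~\ref{thm:convergence} is at most $1/(\eta_0(k_1-L))$.
So~\eqref{eq:last} holds for any positive
\[
k_2\ge8W_0\exp\Big(\frac{\kappa C}{\eta_0(k_1-L)}\Big).
\]
Relative entropy is non-negative, so the right side of~\eqref{eq:original} is at least $\frac{k_2}{4(1-\gamma)}e^{-\tau t/2}$.
Hence~\eqref{eq:last} implies~\eqref{eq:original}.
\end{proof}

\begin{remark}[The constants]
Under the conditions $\tau<1$ and $\eta_0>1/\Gamma$ of~\cite{ZSS}, the constants can be chosen independently of $\gamma$.
Indeed, $1/\Gamma$, $1/(1-\gamma)$ and $1/\lambda_\beta$ are then at most $\eta_0$.
It follows that $L\le2\tau\eta_0$ and $\kappa\le2\tau\eta_0/(1-\tau)$, and that $C$ and $W_0$ are bounded in terms of $\eta_0,\tau,\|c\|,|\theta_0|,\|u_0\|$.
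So $k_1=2\eta_0$ and a single $k_2$ serve for every $\gamma$ that these conditions allow.

A larger $k_1$ removes the exponential factor from $k_2$.
If $k_1>2L+\tau$, insert $\|R_t\|\le\|c\|+2\|u_t\|\le3m_0e^{Lt}$ in the first inequality of~\eqref{eq:lyapunov} and integrate.
This shows that any positive $k_2\ge8W_0+24\kappa Cm_0/(\eta_0(k_1-2L-\tau))$ suffices.
\end{remark}

\end{document}
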